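# Sharp Convergence Rates for the Quadratic Recourse Approximation of the Two-Stage Stochastic Program

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the quadratic recourse function of Birge, Pollock and Qi, with penalty parameter $k$ and smoothing parameter $\epsilon$, for two-stage stochastic linear programs with random right-hand side and positive recourse costs. We replace their $O(k^{-1/2})$ error bound by an $O(1/k)$ bound that becomes an equality for large $k$. We then determine the worst-case convergence rate of the first-stage solutions. Suppose that the solution set is nonempty and bounded, the objective has growth of order $\gamma$, and the distribution has tails of order $p>1$. Under relatively complete recourse, the error is $O(k^{-1/(\gamma-1)}+k^{-p/(p+\gamma-1)}+\epsilon^{1/(\gamma+1)})$. For incomplete recourse, a polynomial lower bound on the probability near the induced constraints gives the same estimate with two further explicit powers of $k$. No density or constraint qualification is required. Examples show that both estimates are optimal for all values of the exponents.

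## 1 Introduction

Consider the two-stage stochastic linear program
$$
\min_{x\in X}\; f(x)=c^\top x+E\,\phi(Tx-\xi),\qquad X=\{x\in\mathbb R^n: Ax=b,\ x\ge0\},\tag{1}
$$
with the linear recourse function
$$
\phi(z)=\min\{q^\top y:\ Wy=z,\ y\ge0\}.\tag{2}
$$
Here $W\in\mathbb R^{r\times s}$, $T\in\mathbb R^{r\times n}$ and $q>0$ are deterministic, and $E\|\xi\|<\infty$. Vector norms are Euclidean. The function $\phi$ is finite on the cone $K=\{Wy:y\ge0\}$ and equals $+\infty$ elsewhere. The recourse is *relatively complete* if $Tx-\xi\in K$ almost surely for each $x\in X$. We write $S$ for the solution set of (1) and $f^*$ for its optimal value.

The objective $f$ can have kinks and infinite values. Birge, Pollock and Qi [2] removed both by introducing, for $k>0$ and $\epsilon>0$, the quadratic recourse function
$$
\phi_k(z)=\min_{y\ge0}\sqrt{(q^\top y)^2+k\|Wy-z\|^2+\epsilon}\tag{3}
$$
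and the problem
$$
\min_{x\in X}\; f_k(x)=c^\top x+E\,\phi_k(Tx-\xi).\tag{4}
$$
Put $\tilde\phi_k=(\phi_k^2-\epsilon)^{1/2}$, which does not depend on $\epsilon$. Their main estimate [2, Theorem 3] is that, for $z\in K$ and large $k$,
$$
0\le\phi(z)-\tilde\phi_k(z)\le\bar\alpha\,\phi(z)/\sqrt k,\tag{5}
$$
where $\bar\alpha$ is the largest norm of an optimal dual solution of (2). From it they derive that limit points of solutions of (4) solve (1) as $k\to\infty$ and $\epsilon\to0$ [2, Theorem 7]. They give no rate for the solutions.

Smoothing has been studied extensively since then; Chen [3] surveys its early use in stochastic programming. Nesterov's technique [9], applied to two-stage programs by Ahmed [1], has error $O(1/k)$ when the gradient has Lipschitz constant $O(k)$. The same holds for the Moreau envelope of a Lipschitz convex function [10, Proposition 3.4]. Planiden and Wang [10, Section 5] also study the square root of the Moreau envelope of a squared gauge, of which $\tilde\phi_k$ is an instance. An error of order $1/k$ in (5) is therefore to be expected, and we find its exact value for large $k$.

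The rate for the solutions is a harder question. Suppose that $f-f^*$ grows at least like $\operatorname{dist}(\cdot,S)^\gamma$. Under relatively complete recourse, the usual stability argument (compare Römisch and Schultz [11]) turns an objective error $O(1/k+\sqrt\epsilon)$ into the solution error
$$
O\big(k^{-1/\gamma}+\epsilon^{1/(2\gamma)}\big).\tag{6}
$$
The Lipschitz estimates of Shapiro [13] and Römisch and Schultz [12] compare subgradients instead of values. However, the gradients of the smooth function $f_k$ cannot approach the subgradients of $f$ uniformly near a kink. With incomplete recourse, even the objective error is infinite.

Our main result gives the optimal rates. Suppose also that $S$ is nonempty and bounded and that $P(\|\xi\|>t)=O(t^{-p})$ with $p>1$. Under relatively complete recourse, we prove that the solutions $x^k$ of (4) satisfy
$$
\operatorname{dist}(x^k,S)=O\big(k^{-\lambda}+\epsilon^{1/(\gamma+1)}\big),\qquad
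\lambda=\min\Big\{\frac1{\gamma-1},\ \frac p{p+\gamma-1}\Big\}.\tag{7}
$$
Both exponents are strictly larger than those in (6) whenever $\gamma>1$.

Without relatively complete recourse, we assume that a bounded set of scenarios puts probability at least a constant times $t^\beta$ within distance $t$ of the extreme value of each induced constraint. The bound then acquires two more terms, $k^{-\kappa}$ and $k^{-\nu}$, where
$$
\kappa=\frac1{\max\{1+\beta,\,2\beta\}},\qquad
\nu=\max\Big\{\frac1{2(\gamma-1)},\ \frac\kappa\gamma\Big\}.\tag{8}
$$
We prove matching lower bounds for every $\gamma$, $p$ and $\beta$. Throughout, $1/0=\infty$, $k^{-\infty}=0$, and $p/(p+\gamma-1)=1$ for $p=\infty$.

The paper is organized as follows. Section 2 describes the gradient of $\phi_k$. Section 3 sharpens (5). Section 4 proves the rates for the solutions, and Section 5 shows that they cannot be improved. Section 6 concludes.

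## 2 The Recourse Function and Its Gradient

Let $D=\{u:W^\top u\le q\}$. For $z\in K$, duality gives $\phi(z)=\max_{u\in D}u^\top z$. Let $D(z)$ be the set of maximizers, and put
$$
\alpha(z)=\min\{\|u\|:u\in D(z)\}.
$$
Since $D$ has finitely many faces, $\alpha$ is bounded, so $\phi$ is Lipschitz on $K$. Since $q>0$, the norm $\|Wy\|$ is at most a constant times $q^\top y$ for $y\ge0$. We may therefore fix $L\ge1$ such that
$$
|\phi(z)-\phi(z')|\le L\|z-z'\|,\qquad \|z\|\le L\phi(z)\qquad(z,z'\in K).\tag{9}
$$

For $z\in\mathbb R^r$, let $y$ attain the minimum in (3); it exists because $q>0$. Let $z^0$ be the projection of $z$ onto $K$. We use the following notation throughout:
$$
\hat z=Wy,\quad \tau=q^\top y,\quad \theta=\frac{\tau}{\phi_k(z)},\quad
g=\frac{k(z-\hat z)}{\phi_k(z)},\quad g^0=\frac{k(z-z^0)}{\phi_k(z)}.\tag{10}
$$
The optimality of $y$ implies $\tau=\phi(\hat z)$. The vector $g^0$ is normal to $K$ at $z^0$.

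The next theorem collects the properties we need. It shows in particular that $\phi_k$ is always convex, contrary to a remark in [2, Section 3] and in agreement with [10].

**Theorem 1** *The function $\phi_k$ is convex and continuously differentiable, and $\nabla\phi_k(z)=g$. Moreover:*

*(a) $\theta^2+\|g\|^2/k+\epsilon/\phi_k(z)^2=1$. Hence $0\le\theta\le1$ and $\|g^0\|\le\|g\|\le\sqrt k$.*

*(b) $W^\top g\le\theta q$, with equality in each row $j$ for which $y_j>0$. Hence $g^\top z'\le\theta\phi(z')$ for all $z'\in K$, with equality at $z'=\hat z$.*

*(c) $\tau\le L\|z\|$, $\ \|\hat z-z^0\|\le L\tau/k$, and $\|g-g^0\|\le L$.*

**Proof.** The expression minimized in (3) is the norm of an affine function of $(y,z)$, so $\phi_k$ is convex. The smooth function
$$
z'\mapsto(\tau^2+k\|z'-\hat z\|^2+\epsilon)^{1/2}
$$
majorizes $\phi_k$ and agrees with it at $z$. Its gradient $g$ at $z$ is thus the only subgradient of $\phi_k$ there. A finite convex function with a unique subgradient at each point is continuously differentiable.

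Part (a) follows from the definitions and $\|z-z^0\|\le\|z-\hat z\|$. The optimality conditions for $y$ say that $\tau q-kW^\top(z-\hat z)$ is nonnegative and orthogonal to $y$. Dividing by $\phi_k(z)$ gives (b).

By (b), $(z-\hat z)^\top\hat z\ge0$. Hence $\|\hat z\|\le\|z\|$ and $\tau\le L\|z\|$. The projection property and (b) give
$$
\|z^0-\hat z\|^2\le(z-\hat z)^\top(z^0-\hat z)\le\frac\tau k\big(\phi(z^0)-\phi(\hat z)\big)\le\frac{L\tau}k\|z^0-\hat z\|.
$$
This proves the second inequality in (c). Multiplying that inequality by $k/\phi_k(z)$ gives the third. □

Since $\|g\|\le\sqrt k$, the function $f_k$ is finite, convex and differentiable. Its gradient is $c+T^\top Eg$, where $g$ is evaluated at $z=Tx-\xi$.

## 3 Approximation to the Linear Recourse Function

We now show that the error is governed by the smallest optimal dual solution. The eventual selection of that solution parallels the exact regularization of linear programs found by Mangasarian and Meyer [8].

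**Theorem 2** *For every $z\in K$ and $k>0$,*
$$
\frac{\phi(z)}{\sqrt{1+\alpha(z)^2/k}}\le\tilde\phi_k(z)\le\phi(z).\tag{11}
$$
*In particular, $0\le\phi(z)-\tilde\phi_k(z)\le\alpha(z)^2\phi(z)/(2k)$. For each $z\in K$, the first inequality in (11) is an equality for all sufficiently large $k$.*

**Proof.** The upper bound follows by inserting a solution of (2) into (3). For any $u\in D$ and $y\ge0$, we have $u^\top z\le q^\top y+\|u\|\,\|z-Wy\|$. The Cauchy–Schwarz inequality then gives
$$
u^\top z\le\sqrt{1+\|u\|^2/k}\ \tilde\phi_k(z)\qquad(z\in\mathbb R^r,\ u\in D).\tag{12}
$$
Taking the element of least norm in $D(z)$ proves the lower bound.

For the equality, we may assume $z\ne0$. Since $z^0=z$, Theorem 1(c) shows that $\hat z\to z$ as $k\to\infty$. Thus $\tau>0$ for large $k$, and Theorem 1(b) shows that $u=k(z-\hat z)/\tau$ belongs to $D(\hat z)$.

For each of the finitely many faces $F$ of $D$, the set $\{z'\in K:F\subset D(z')\}$ is closed. Those of these sets that do not contain $z$ miss a neighborhood of $z$. Hence $D(\hat z)\subset D(z)$ for large $k$. For such $k$,
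$$
\phi(z)=u^\top z=\tau(1+\|u\|^2/k),\qquad \tilde\phi_k(z)=\tau\sqrt{1+\|u\|^2/k}.
$$
Since $\|u\|\ge\alpha(z)$, we obtain $\tilde\phi_k(z)\le\phi(z)/\sqrt{1+\alpha(z)^2/k}$. □

**Example.** The example in [2] has $D=\{u:u_1\le1,\ u_2\le1,\ u_1+u_2\le1\}$. Faster convergence was observed there at $z=(1,1)$ than at $z=(1,0.5)$, although $\bar\alpha=1$ at both points. The dual solutions of least norm are $(1/2,1/2)$ and $(1,0)$, respectively. By Theorem 2, the errors are asymptotic to $1/(4k)$ and $1/(2k)$, which explains the observation.

We will need the following form of the qualitative convergence in [2].

**Corollary 1** *Suppose that $S$ is nonempty and bounded, and let $t>0$. For all sufficiently large $k$ and sufficiently small $\epsilon$, problem (4) has solutions, and all of them lie within distance $t$ of $S$.*

**Proof.** Define $\tilde f_k$ as in (4), with $\tilde\phi_k$ in place of $\phi_k$. Theorem 2, the bound $\tilde\phi_k(z)\ge\sqrt k\operatorname{dist}(z,K)$, and monotone convergence show that the continuous functions $\tilde f_k$ increase to $f$.

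Let $B=\{x\in X:\operatorname{dist}(x,S)=t\}$. The compact sets $\{x\in B:\tilde f_k(x)\le f^*+1/k\}$ decrease with $k$ and have empty intersection. Thus one of them, with index $k_0$, is empty.

If $k\ge k_0$ and $\sqrt\epsilon\le1/k_0$, then $f_k>f^*+1/k_0$ on $B$, whereas $f_k\le f^*+1/k_0$ on $S$. By convexity, $f_k>f^*+1/k_0$ at every point of $X$ at distance at least $t$ from $S$. The conclusion follows by compactness. □

## 4 Approximation to the Optimal Solutions

From now on, $k\ge1$ and $0<\epsilon\le1$. We use one result from the theory of linear inequalities.

**Theorem 3** *(Hoffman [6].) For each matrix $B$ there is a constant $H_B$ such that*
$$
\operatorname{dist}\big(x,\{x':Bx'\le h\}\big)\le H_B\|(Bx-h)_+\|
$$
*for all $x$ and all $h$ for which the set on the left is nonempty.*

Moving two points toward each other by equal steps does not increase the sum of the values of a convex function. Our first lemma shows that, for $\phi$, a single step works for all pairs of points with approximately the same difference. The exchange of sign-compatible vectors comes from Cook, Gerards, Schrijver and Tardos [4]. The use of finitely many cones to find a step common to all scenarios is due to Klein [7] and Cslovjecsek et al. [5]. The lemma is a continuous counterpart of [5, Theorem 4.1].

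**Lemma 1** *There are $a,a_1\in(0,1)$, depending only on $A,T,W$, with the following property. Let $x,x'\in X$, $d=x'-x$ and $\delta=\|d\|>0$. Then there is $e\in\mathbb R^n$ such that:*

*(a) $\|e\|\le a_1\delta$ and $\|e-a_1d\|\le a_1\delta/2$;*

*(b) $x+e\in X$ and $x'-e\in X$;*

*(c) whenever $z,z'\in K$ and $\|z'-z-Td\|\le a\delta$, the points $z+Te$ and $z'-Te$ belong to $K$, and*
$$
\phi(z+Te)+\phi(z'-Te)\le\phi(z)+\phi(z').
$$

**Proof.** For a vector $\sigma$ with entries in $\{-1,0,1\}$, let
$$
O_\sigma=\{w:\ \sigma_iw_i\ge0\text{ for all }i,\ \ w_i=0\text{ if }\sigma_i=0\}.
$$
Let $\mathcal C$ be the finite family of polyhedral cones in $\mathbb R^n$ consisting of $\ker A$, the cones $O_\sigma$ with $\sigma$ of length $n$, and the cones $C_\sigma=\{v:Tv\in WO_\sigma\}$ with $\sigma$ of length $s$.

Applying Theorem 3 to finitely many systems gives $H\ge1$ such that:

(i) $\operatorname{dist}(v,C_\sigma)\le H\operatorname{dist}(Tv,WO_\sigma)$ for all $v$ and $\sigma$;

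(ii) the distance from a point to the intersection of a nonempty subfamily of $\mathcal C$ is at most $H$ times its largest distance to a member of that subfamily;

(iii) every $v\in WO_\sigma$ can be written as $Ww$ with $w\in O_\sigma$ and $\|w\|\le H\|v\|$.

Set
$$
a=\frac1{2H^2(1+\sqrt n+\sqrt s\,\|W\|)},\qquad a_1=\frac a{1+H\|T\|}.
$$
Call a cone in $\mathcal C$ *near* if its distance from $d$ is at most $\delta/(2H)$. The cone $\ker A$ is near. Let $\bar d$ be the projection of $d$ onto the intersection of all near cones, and put $e=a_1\bar d$. Then $\|\bar d\|\le\delta$, and (ii) gives $\|\bar d-d\|\le\delta/2$. This proves (a).

For a vector $w$, let $\sigma(w)$ have entries $\operatorname{sign}w_i$ if $|w_i|>a\delta$ and $0$ otherwise. Since $\operatorname{dist}(d,O_{\sigma(d)})\le a\delta\sqrt n$, the cone $O_{\sigma(d)}$ is near. Thus $e\in\ker A\cap O_{\sigma(d)}$ and $|e_i|\le a\delta$. It follows that each $e_i$ lies between $0$ and $d_i$. This proves (b).

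For (c), let $y$ and $y'$ solve (2) at $z$ and $z'$. Put $w=y'-y$ and $\sigma=\sigma(w)$. Then
$$
\operatorname{dist}(Td,WO_\sigma)\le\|Td-Ww\|+\|W\|\operatorname{dist}(w,O_\sigma)\le a\delta(1+\sqrt s\,\|W\|).
$$
By (i), $C_\sigma$ is near, so $Te\in WO_\sigma$. By (iii), $Te=W\bar w$ with $\bar w\in O_\sigma$ and $\|\bar w\|\le H\|T\|a_1\delta\le a\delta$.

Each $\bar w_i$ therefore lies between $0$ and $w_i$. Hence $y+\bar w$ and $y'-\bar w$ are feasible in (2) at $z+Te$ and $z'-Te$. Their total cost is $\phi(z)+\phi(z')$. □

At an infeasible scenario, the gradient of $\phi_k$ can be of order $\sqrt k$. The next lemma shows that its expected norm nevertheless stays bounded at solutions of (4), even without a Slater condition.

**Lemma 2** *Suppose that $f(\bar x)<\infty$ for some $\bar x\in X$. If $x^k$ solves (4) and $z=Tx^k-\xi$, then*
$$
E\|g^0\|\le E\|g\|\le C_0,
$$
*where $C_0$ depends only on $A,T,W,q,c$.*

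**Proof.** Cover the unit sphere of $\mathbb R^r$ by finitely many of its subsets $Q$, each of diameter at most $1$. Then $v^\top v'\ge1/2$ for $v,v'\in Q$. The polyhedral cone $K$ has finitely many tangent cones $\mathcal T$. Consider the finite family consisting of the sets
$$
X_I=\{w:Aw=0,\ w_i\ge0\text{ for }i\in I\},\qquad I\subset\{1,\dots,n\},
$$
$$
U(Q,\mathcal T)=\{w:\ Tw+\rho v'\in\mathcal T\text{ for some }\rho>0,\ v'\in Q\}.
$$

For each subfamily with nonempty intersection, fix a point $w$ in that intersection. For each $U(Q,\mathcal T)$ in the subfamily, fix a corresponding pair $(\rho,v')$. All the sets are invariant under positive scaling, so we may arrange that every chosen $\rho$ is at least $2$. The finitely many chosen points satisfy $\|w\|\le C_1$, where $C_1$ depends only on $A,T,W$.

Now take the subfamily of all sets containing $d=\bar x-x^k$, and let $w$ be its chosen point. This subfamily includes $X_I$ for $I=\{i:x^k_i=0\}$. Hence $w$ is a feasible direction for $X$ at $x^k$.

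Consider a scenario with $T\bar x-\xi\in K$, which holds almost surely, and suppose that $z\notin K$. Let $v=(z-z^0)/\|z-z^0\|$, choose $Q\ni v$, and let $\mathcal T$ be the tangent cone of $K$ at $z^0$. Then
$$
Td+\|z-z^0\|\,v=(T\bar x-\xi)-z^0\in\mathcal T.
$$
So $U(Q,\mathcal T)$ is in the subfamily, and $Tw+\rho v'\in\mathcal T$ for some $\rho\ge2$ and $v'\in Q$. Since $v$ is normal to $K$ at $z^0$,
$$
v^\top Tw\le-\rho\,v^\top v'\le-1.
$$
Thus $(g^0)^\top Tw\le-\|g^0\|$. This also holds when $z\in K$, since then $g^0=0$. The optimality of $x^k$ and Theorem 1(c) give
$$
0\le c^\top w+E\,g^\top Tw\le(\|c\|+L\|T\|)C_1-E\|g^0\|.
$$
Finally, $\|g^0\|\le\|g\|\le\|g^0\|+L$. □

We can now prove an estimate valid for every integrable distribution. Define the growth function
$$
\omega(t)=\inf\{f(x)-f^*:\ x\in X,\ \operatorname{dist}(x,S)\ge t\}.
$$
For a solution $x^k$ of (4), put
$$
\delta=\operatorname{dist}(x^k,S),\qquad \eta=\operatorname*{ess\,sup}\ \operatorname{dist}(Tx^k-\xi,K).\tag{13}
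$$

**Theorem 4** *There are $a_0\in(0,1)$ and $C$, depending only on $A,T,W,q,c$, such that the following holds. If $S\ne\emptyset$ and $x^k$ solves (4), then either $a_0\delta\le\eta$ or*
$$
\frac{\omega(a_0\delta)}{\delta}\le C\left[\frac1k+\frac\epsilon{\delta^2}+P\big(\|Tx^k-\xi\|>a_0k\delta\big)+\min\Big\{\frac1{\sqrt k},\frac\eta\delta\Big\}\right].\tag{14}
$$

**Proof.** Let $a_0=\min\{a_1/2,\ a/(2L^2)\}$, and suppose that $\eta<a_0\delta$. In particular, $\delta>0$ and $\eta\le a\delta/2$.

By Fatou's lemma, $f$ is lower semicontinuous, so $S$ is closed. Let $x^*$ be the point of $S$ nearest to $x^k$, and apply Lemma 1 with $x=x^*$ and $x'=x^k$. The point $x^*+a_1(x^k-x^*)$ has distance $a_1\delta$ from $S$. Hence $\operatorname{dist}(x^*+e,S)\ge a_1\delta/2$ by Lemma 1(a).

Write $z=Tx^k-\xi$ and $z^*=Tx^*-\xi$. Almost surely, $z^*\in K$ and $\|z-z^0\|\le\eta$. Put
$$
\ell=\phi(z^*+Te)-\phi(z^*).
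$$
Lemma 1(c) shows that every $z'\in K$ with $\|z'-z\|\le a\delta$ satisfies
$$
z'-Te\in K,\qquad \ell\le\phi(z')-\phi(z'-Te).\tag{15}
$$

The choice $z'=z^0$ is always admissible. It shows that $z^*+Te\in K$, so $|\ell|\le L\|Te\|$. It also shows that $z^0-Te\in K$, so $(g^0)^\top Te\ge0$. By Theorem 1(c),
$$
\ell-g^\top Te\le2L\|Te\|.\tag{16}
$$

Since $x^k-e\in X$, the optimality of $x^k$ gives $c^\top e+E\,g^\top Te\le0$. Therefore
$$
\omega(a_0\delta)\le f(x^*+e)-f^*=c^\top e+E\ell\le E[\ell-g^\top Te].\tag{17}
$$
We estimate the last integrand in three cases.

*Case 1: $\tau>ak\delta/(2L)$.* Theorem 1(c) gives $\|z\|>a_0k\delta$. By (16), these scenarios contribute at most $2L\|Te\|\,P(\|z\|>a_0k\delta)$.

*Case 2: $\tau\le a\delta/(4L)$.* By (9) and Theorem 1(c),
$$
\|z\|\le\|z-z^0\|+\|z^0-\hat z\|+\|\hat z\|\le\eta+L\tau/k+L\tau\le a\delta.
$$
We may thus take $z'=0$ in (15). With Theorem 1(b), this yields
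$$
\ell\le-\phi(-Te)\le-\theta\phi(-Te)\le g^\top Te.
$$
These scenarios contribute at most zero.

*Case 3: $a\delta/(4L)<\tau\le ak\delta/(2L)$.* Now $\|z-\hat z\|\le\eta+L\tau/k\le a\delta$, so we may take $z'=\hat z$ in (15). Theorem 1(b) gives
$$
\theta\ell\le\theta\phi(\hat z)-\theta\phi(\hat z-Te)\le g^\top Te.
$$
Hence $\ell-g^\top Te\le(1-\theta)L\|Te\|$. Since $\phi_k(z)\ge\tau>a\delta/(4L)$, Theorem 1(a) and (c) give
$$
1-\theta\le1-\theta^2\le\frac{2L^2}k+\frac{2\|g^0\|^2}k+\frac{16L^2\epsilon}{a^2\delta^2},
$$
$$
\frac{\|g^0\|}k=\frac{\|z-z^0\|}{\phi_k(z)}\le\min\Big\{\frac1{\sqrt k},\frac{4L\eta}{a\delta}\Big\}.
$$
Lemma 2 bounds the expectation of the remaining factor $\|g^0\|$. These scenarios therefore contribute at most a constant times
$$
\|Te\|\big(1/k+\epsilon/\delta^2+\min\{k^{-1/2},\eta/\delta\}\big).
$$

Inserting the three contributions into (17) and using $\|Te\|\le\|T\|\delta$ proves (14). □

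To obtain rates, write $K=\{z:h_i^\top z\le0,\ i=1,\dots,N\}$ with $\|h_i\|=1$, and put $m_i=\operatorname{ess\,inf}h_i^\top\xi$. Then $f(x)$ is finite exactly when $x$ satisfies the *induced constraints* $h_i^\top Tx\le m_i$. In particular, the $m_i$ are finite when (1) is feasible. We use the following assumptions, in which $\mu$ and $R$ are positive constants.

**(A1)** *Growth of order $\gamma\ge1$.* The set $S$ is nonempty and bounded, and $f(x)\ge f^*+\mu\operatorname{dist}(x,S)^\gamma$ for all $x\in X$ with $\operatorname{dist}(x,S)\le1$.

**(A2)** *Tails of order $p\in(1,\infty]$.* We have $P(\|\xi\|>t)\le(R/t)^p$ for all $t>0$. For $p=\infty$, this means that $\|\xi\|\le R$ almost surely.

**(A3)** *Boundary mass of order $\beta\ge0$.* For all $i$ and all $0<t\le1$,
$$
P\big(h_i^\top\xi\le m_i+t,\ \|\xi\|\le R\big)\ge\mu t^\beta.
$$

For example, (A3) holds with $\beta=0$ when $\xi$ has finite support. It holds with $\beta=r$ when $\xi$ is supported on a convex body and has a density bounded away from zero there.

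We now state the main result. The exponents $\lambda,\kappa,\nu$ are those of (7) and (8).

**Theorem 5** *Assume (A1) and (A2). There is a constant $C$ such that, for all sufficiently large $k$ and sufficiently small $\epsilon$, problem (4) has solutions and each solution $x^k$ satisfies the following.*

*(a) If the recourse is relatively complete, then*
$$
\operatorname{dist}(x^k,S)\le C\big(k^{-\lambda}+\epsilon^{1/(\gamma+1)}\big).
$$

*(b) If (A3) holds, then $\eta\le Ck^{-\kappa}$ and*
$$
\operatorname{dist}(x^k,S)\le C\big(k^{-\lambda}+k^{-\kappa}+k^{-\nu}+\epsilon^{1/(\gamma+1)}\big).
$$

**Proof.** The letter $C$ denotes constants independent of $k$, $\epsilon$ and $x^k$. By Corollary 1, solutions exist and we may assume $\delta\le1/(1+\|T\|)$. In particular, $x^k$ stays in a bounded set. Let $z=Tx^k-\xi$.

We first bound $\eta$. In case (a), $\eta=0$. In case (b), put
$$
V=\max_i\,(h_i^\top Tx^k-m_i)_+,
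$$
with $V=0$ if $N=0$. Then $V\le\|T\|\delta\le1$, and Theorem 3 gives $\eta\le CV$.

Suppose that $V>0$, and let $i$ attain the maximum. On the event $\{h_i^\top\xi\le m_i+V/2,\ \|\xi\|\le R\}$, we have
$$
\rho:=\|z-\hat z\|\ge h_i^\top z\ge V/2,\qquad \tau\le L\|z\|\le C.
$$
On this event, therefore,
$$
\|g\|=\frac{k\rho}{\sqrt{\tau^2+k\rho^2+\epsilon}}\ge\frac{\min\{\sqrt k,\,kV\}}C.
$$
Lemma 2 and (A3) yield $V^\beta\min\{\sqrt k,kV\}\le C$. Thus $V^{1+\beta}\le C/k$ or $V^\beta\le C/\sqrt k$. The second alternative is impossible for large $k$ when $\beta=0$. In all cases, $\eta\le Ck^{-\kappa}$.

If $a_0\delta\le\eta$, the asserted bounds follow. Otherwise (14) holds. By (A1) and convexity, $\omega(a_0\delta)\ge\mu(a_0\delta)^\gamma$. For finite $p$, (A2) and the boundedness of $x^k$ give $P(\|z\|>t)\le Ct^{-p}$ for all $t>0$. For $p=\infty$, they give $\|z\|\le C$ almost surely.

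Thus $\delta^{\gamma-1}$ is at most a constant times the largest of the four terms in (14). According to which term is largest, we obtain one of the following:

1. $\delta^{\gamma-1}\le C/k$.
2. $\delta^{\gamma+1}\le C\epsilon$.
3. $\delta^{p+\gamma-1}\le Ck^{-p}$, or $\delta\le C/k$ when $p=\infty$.
4. Both $\delta^{\gamma-1}\le Ck^{-1/2}$ and $\delta^\gamma\le C\eta$.

If $\gamma=1$, the first and fourth alternatives are impossible for large $k$. The first and third give $\delta\le Ck^{-\lambda}$, and the second gives $\delta\le C\epsilon^{1/(\gamma+1)}$. The fourth cannot occur in case (a), and it gives $\delta\le Ck^{-\nu}$ in case (b). □

**Corollary 2** *Suppose that $S$ is nonempty and bounded. As $k\to\infty$ and $\epsilon\to0$, the following bounds hold. Here quadratic growth means (A1) with $\gamma=2$.*

| Assumptions | $\operatorname{dist}(x^k,S)$ |
|---|---|
| Finite support | $O(k^{-1}+\epsilon^{1/2})$ |
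| Quadratic growth, relatively complete recourse, bounded support | $O(k^{-1}+\epsilon^{1/3})$ |
| Quadratic growth, relatively complete recourse, finite second moments | $O(k^{-2/3}+\epsilon^{1/3})$ |
| Quadratic growth, (A2) and (A3) | $O(k^{-1/(2\max\{1,\beta\})}+\epsilon^{1/3})$ |

**Proof.** With finite support, $f$ is polyhedral, so Theorem 3 gives (A1) with $\gamma=1$. Apply Theorem 5(b) with $p=\infty$ and $\beta=0$. The next two rows are Theorem 5(a) with $p=\infty$ and $p=2$. In the last row, $\lambda>1/2$ and $\nu=1/2$, and Theorem 5(b) applies. □

## 5 Sharpness of the Rates

The following theorem shows that neither bound in Theorem 5 can be improved, however $\epsilon$ is chosen as a function of $k$.

**Theorem 6** *Let $\gamma\ge1$, $p\in(1,\infty]$ and $\beta\ge0$. There are two problems, I and II, satisfying (A1)–(A3), of which Problem I has relatively complete recourse, and a constant $c_0>0$ with the following property. For all sufficiently large $k$ and sufficiently small $\epsilon$, the errors $\delta_{\rm I}$ and $\delta_{\rm II}$ of any solutions of their approximations (4) satisfy*
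$$
\delta_{\rm I}\ge c_0\big(k^{-\lambda}+\epsilon^{1/(\gamma+1)}\big),\tag{18}
$$
$$
\max\{\delta_{\rm I},\delta_{\rm II}\}\ge c_0\big(k^{-\lambda}+k^{-\kappa}+k^{-\nu}+\epsilon^{1/(\gamma+1)}\big).\tag{19}
$$

**Proof.** We write $\gtrsim$ and $\lesssim$ for inequalities up to positive factors independent of $k$ and $\epsilon$.

*The two problems.* In both, take
$$
W=\begin{pmatrix}1&0&-1&0\\0&1&1&0\\0&0&0&1\end{pmatrix},\qquad q=(1,1,1,1)^\top,\qquad c=(-16/17,\,-1)^\top.
$$
Then
$$
K=\{z:z_2\ge0,\ z_1+z_2\ge0,\ z_3\ge0\},\qquad \phi(z)=(z_1)_++z_2+z_3\quad\text{on }K.
$$
Let $Tx=(x_1,0,-x_2)$ and $\xi=(\zeta_1,-\zeta_2,-\zeta_3)$, so that
$$
z=Tx-\xi=(x_1-\zeta_1,\ \zeta_2,\ \zeta_3-x_2).
$$
In Problem I, $X=\{x\ge0:x_2=0\}$. In Problem II, $X=\mathbb R^2_+$.

Let $\mathcal U(\rho)$ be the law on $[0,1]$ with distribution function $t^\rho$, so that $\mathcal U(0)$ is the point mass at $0$. Let $\mathcal P(p)$ be the law on $[1,\infty)$ with tail $t^{-p}$, and let $\mathcal P(\infty)$ be the point mass at $1$. Put
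$$
\chi=\min\{1/2,\ 1-\kappa+\kappa/\gamma\}>0.
$$
For $\gamma>1$, we have $1-\chi=(\gamma-1)\nu$.

There are three types of scenario. Given the type, the coordinates of $\zeta$ are independent and have the following laws.

| Type | Probability | $\zeta_1$ | $\zeta_2$ | $\zeta_3$ in I | $\zeta_3$ in II |
|---|---|---|---|---|---|
| $\Omega_1$ | $1/17$ | $\mathcal U(\gamma-1)$ | $1$ | $0$ | $\mathcal U(\beta)$ |
| $\Omega_2$ | $8/17$ | $0$ | $0$ | $0$ | $\mathcal U(\chi/\kappa)$ |
| $\Omega_3$ | $8/17$ | $0$ | $\mathcal P(p)$ | $0$ | $\mathcal U(\beta)$ |

In both problems, $f$ is finite at $x\ge0$ exactly when $x_2=0$, and
$$
f(x_1,0)=f(0)+\frac{x_1^\gamma}{17\gamma}\qquad(0\le x_1\le1).
$$
Hence $S=\{0\}$, (A1) holds, and Problem I has relatively complete recourse. Assumption (A2) is immediate.

For (A3), the quantities $h_i^\top\xi$ are $\zeta_2$, $(\zeta_2-\zeta_1)/\sqrt2$ and $\zeta_3$. Each has essential infimum zero. The first two vanish on $\Omega_2$, and $\Omega_1$ supplies the required mass for the third. On both of these events, $\xi$ is bounded.

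*Estimates common to both problems.* Let $(x_1,x_2)$ solve (4). By Corollary 1, we may assume $x_1,x_2\le1$. Theorem 1(b) says that $g_1$, $g_2$, $g_2-g_1$ and $g_3$ are all at most $\theta$.

If $g_1>0$, then $g_2-g_1<\theta$, so $y_3=0$ and $\hat z_1\ge0$. If $g_3<0$, then $y_4=0$ and $\hat z_3=0$. Consequently,
$$
g_1\le\min\Big\{\theta,\frac{k(z_1)_+}{\phi_k(z)}\Big\},\qquad
-g_3\le G:=\frac{k(x_2-\zeta_3)_+}{\phi_k(z)}=\|g^0\|.\tag{20}
$$
Taking $u=(0,1,0)$ in (12) also gives
$$
\phi_k(z)\ge\zeta_2/\sqrt2.\tag{21}
$$

Increasing $x_1$ is feasible, so optimality gives $Eg_1\ge16/17$. By (20), this forces $x_1>0$, and $E[g_1\mid\Omega_1]\le x_1^{\gamma-1}$. Therefore
$$
x_1^{\gamma-1}\ge8E[1-g_1\mid\Omega_2]+8E[1-g_1\mid\Omega_3].\tag{22}
$$
Both terms on the right are nonnegative.

*Problem I.* On $\Omega_2$, we have $z=(x_1,0,0)$ and $\phi_k(z)^2\le x_1^2+\epsilon$. By (20) and Theorem 1(a),
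$$
(1+1/k)(g_1)_+^2\le\theta^2+\frac{\|g\|^2}k\le\frac{x_1^2}{x_1^2+\epsilon}.
$$
We combine this with $1-g_1\ge(1-(g_1)_+^2)/2$. On $\Omega_3$, (20) and (21) give $g_1\le1/2$ whenever $\zeta_2\ge3kx_1$. Thus (22) implies
$$
1\ge x_1^{\gamma-1}\ge4\max\Big\{\frac1{k+1},\ \frac\epsilon{x_1^2+\epsilon},\ P(\zeta_2\ge3kx_1\mid\Omega_3)\Big\}.
$$

The first term gives $x_1\gtrsim k^{-1/(\gamma-1)}$ when $\gamma>1$. The second gives $\epsilon\le x_1^2/3$, and then $x_1^{\gamma+1}\ge3\epsilon$. The third gives $3kx_1>1$ and, for finite $p$, also $x_1^{\gamma-1}\ge4(3kx_1)^{-p}$. Hence $x_1\gtrsim k^{-p/(p+\gamma-1)}$ for every $p$. This proves (18).

*Problem II.* Here increasing $x_2$ is also feasible, so $-1-Eg_3\ge0$. By (20), $EG\ge1$. Split this expectation as
$$
J=E[G\,1_{\Omega_2}],\qquad J'=E[G\,1_{\Omega_1\cup\Omega_3}].
$$
Then $J\ge1/2$ or $J'\ge1/2$. Since $G\le\sqrt k$ and $G=0$ unless $\zeta_3<x_2$, (21) gives
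$$
J\le\sqrt k\,x_2^{\chi/\kappa},\qquad J'\le x_2^\beta\min\{\sqrt k,\ \sqrt2\,kx_2\}.\tag{23}
$$
In particular,
$$
J'\ge1/2\quad\Longrightarrow\quad x_2\gtrsim k^{-\kappa}.\tag{24}
$$

Suppose first that $\nu\ge\kappa$. Then either $\gamma=1$ or $\nu=1/(2\gamma-2)$, and in both cases $\chi=1/2$. By (23), $J\ge1/2$ also implies $x_2\gtrsim k^{-\kappa}$. Hence $\delta_{\rm II}\gtrsim k^{-\kappa}\ge k^{-\nu}$. Together with (18), this proves (19).

Suppose now that $\nu<\kappa$, so that $\gamma>1$. If $\sqrt\epsilon>k^{-\nu}$, then $\epsilon^{1/(\gamma+1)}>k^{-\nu}$, and (19) follows from (18). If $x_1>k^{-\nu}$, then $\delta_{\rm II}>k^{-\nu}$, and (19) follows again. We may therefore assume that
$$
\sqrt\epsilon\le k^{-\nu},\qquad x_1\le k^{-\nu}.
$$

We claim that $J\gtrsim1$. If $J<1/2$, then $x_2\gtrsim k^{-\kappa}$ by (24). The event $\Omega_2\cap\{\zeta_3\le x_2/2\}$ then has probability $\gtrsim k^{-\chi}$. On this event, the choice $y=(x_1,0,0,0)$ in (3) gives
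$$
\phi_k(z)^2\le2k^{-2\nu}+k(x_2-\zeta_3)^2.
$$
Since $\nu\ge\kappa/\gamma$, it follows on this event that
$$
G\gtrsim\min\{\sqrt k,\ k^{1+\nu-\kappa}\}\ge k^\chi.
$$
This proves the claim.

In Problem II we have $\eta=x_2$, so Theorem 5(b) gives $x_2\lesssim k^{-\kappa}$. Hence $P(\Omega_2\cap\{G>0\})\lesssim k^{-\chi}$. By the Cauchy–Schwarz inequality,
$$
E[G^2\,1_{\Omega_2}]\ge\frac{J^2}{P(\Omega_2\cap\{G>0\})}\gtrsim k^\chi.
$$
Finally, (20) and Theorem 1(a) give $1-g_1\ge(1-\theta^2)/2\ge G^2/(2k)$. Inserting this into (22) yields
$$
x_1^{\gamma-1}\gtrsim k^{\chi-1}=k^{-(\gamma-1)\nu}.
$$
Thus $\delta_{\rm II}\gtrsim k^{-\nu}\ge k^{-\kappa}$. Together with (18), this proves (19). □

## 6 Conclusions

At each feasible right-hand side, the error of $\tilde\phi_k$ is $O(1/k)$, and for large $k$ it is determined exactly by the optimal dual solution of least norm. Under (A1) and (A2), together with either relatively complete recourse or (A3), Theorems 5 and 6 give the worst-case convergence rate of the first-stage solutions. They also indicate how to choose the smoothing parameter. With relatively complete recourse, $\epsilon=k^{-(\gamma+1)\lambda}$ is the largest order that preserves the worst-case rate in $k$.

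The results concern primal solutions and deterministic $T$, $W$ and $q$. The constants in Theorem 4 do not depend on the distribution or on the number of scenarios, but we have not estimated their dependence on the dimensions.
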